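# Prior-Independent Utility for Location Privacy Beyond Symmetric Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric mechanism adds to the user's location a noise drawn independently of it. Its expected loss then does not depend on the user's prior, for any loss function of the distance. In this paper, we ask whether symmetry is the cheapest way to obtain this property, and we call *equitable* any mechanism that has it. We show that the answer is negative in three settings.

First, consider (D, ε)-location privacy on a convex region with non-empty interior and diameter at most D. We determine the best exponential decay rate of the error of an equitable mechanism for every ε, and the leading term of the least mean squared error as ε → ∞. Both are strictly better than symmetric mechanisms allow.

Second, consider εℓ-privacy on a compact domain not contained in a circle, where ℓ is bounded and is at least a positive multiple of the distance. As ε → 0, the least mean squared error of an equitable mechanism has order 1/ε, whereas symmetric mechanisms need order 1/ε². We determine the constant within a factor 1.284. If the domain has a rotational symmetry of order at least three, we find the exact optimal limiting distribution of the error, which is made of two Bessel functions.

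Finally, for ε-geo-indistinguishability on any compact domain and at any ε, each non-decreasing, non-constant loss of polynomial growth admits an equitable mechanism that strictly outperforms the planar Laplacian.

**Keywords.** Location privacy, Differential privacy, Symmetric mechanisms, Prior-independent utility, Bessel functions, Geo-indistinguishability.

## 1 Introduction

A user of a location-based service (LBS) can protect her position by reporting a perturbed one, at the price of a less accurate service. In general this price depends on where she is, since a mechanism may serve the center of a city well and its outskirts badly. Evaluating the mechanism then requires her prior distribution over locations, which differs between users and is itself sensitive.

ElSalamouny and Gambs [1] avoid this difficulty with *symmetric* mechanisms, which add a noise vector that is independent of the real location. They show that the expected loss of such a mechanism is the same for all priors, for every loss function of the distance [1, Proposition 10]. One accuracy statement, such as "the report is within 500m with probability 0.9", is then exact for every user at every location. The same authors later proved that the planar Laplacian is the optimal noise for geo-indistinguishability on regions of non-zero area [2].

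However, symmetry is only a sufficient condition for this guarantee. It fixes the distribution of the whole noise vector, although the loss depends only on its length. This leads to our question: *how accurate can a private mechanism be if we require only that its utility be independent of the prior?*

Such a mechanism, which we call *equitable*, must draw the length of the noise in the same way everywhere, but it may adapt the direction to the real location. If all the locations lie on a circle, reporting the center is equitable and perfectly private. On other bounded domains, we find that the freedom of direction still changes the order of the error at high privacy, from $1/\varepsilon$ to $1/\sqrt\varepsilon$.

The paper is organized around the following contributions.

- After discussing earlier work (Section 2), we define equitable mechanisms and give a general way to build them (Section 3).
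- When D is at least the diameter of the domain, we characterize their error distributions under (D, ε)-location privacy. For convex regions we deduce the optimal tail rate for every ε, and the optimal mean squared error as ε → ∞ (Section 4).
- We introduce the Bessel noise function and prove its extremal property (Section 5).
- For distinguishability functions satisfying a mild condition, we determine the optimal mean squared error as ε → 0 within a factor 1.284, on every compact domain not contained in a circle. Under a rotational symmetry of order at least three, the Bessel error distribution is asymptotically optimal for all non-decreasing losses of polynomial growth at once (Section 6).
- We compare these optima with symmetric mechanisms. We also improve on the planar Laplacian on every compact domain and at every ε, for each non-decreasing, non-constant loss of polynomial growth (Section 7). Section 8 concludes.

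## 2 Related Work

Geo-indistinguishability and the planar Laplacian are due to Andrés et al. [3]. The notions of (D, ε)-location privacy, ℓ-privacy and circular noise function come from [1].

One line of research optimizes additive noise. Geng and Viswanath [4] proved that staircase noise is optimal for scalar queries, and staircase mechanisms for vector queries are studied in [5]. Koufogiannis, Han and Pappas [6] showed that Laplacian noise minimizes the mean squared error under a Lipschitz privacy constraint, and [2] treats all increasing losses in the plane. These results give the best prior-independent utility that we know of in our setting. Our mechanisms do not contradict them, because they are not additive.

A second line exploits a known prior, through linear programming [7] or by remapping the output [8]. The resulting expected loss depends on the prior, so these methods give up the guarantee that we wish to keep.

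The closest notion to ours is the *fairness* of Cormode, Kulkarni and Srivastava [9]. For count queries, they require the probability of reporting the true value to be the same for all inputs, and they observe that this makes the 0/1 loss independent of the prior. We impose the analogous requirement on the entire distribution of the error in the plane. To our knowledge, this class has not been optimized before.

Three of our ingredients have precedents. The common lower envelope in Theorem 3 is the "blanket" of local differential privacy [10]. The narrow central step in Theorem 5 is that of staircase noise [4, 1]. Gluing an oscillating solution of a differential equation to a decaying one, as in Section 5, recalls Huber's densities of minimal Fisher information [11].

## 3 A Framework for Equitable Mechanisms

### 3.1 Privacy and Utility

Throughout, $X\subset\mathbb R^2$ is a compact set of at least two locations, with diameter $W$. We call it a *convex region* if it is convex and has non-empty interior.

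A mechanism $K$ assigns to each $i\in X$ a Borel probability measure $P_i$ on the plane, from which the output $p$ is drawn. We write $E_i$ for the corresponding expectation. Our lower bounds hold for arbitrary measures. Our constructions have bounded densities $F_i$ that are continuous except possibly on one circle, so they also fit the model of [1].

Following [1], $K$ satisfies *ℓ-privacy* if
$$P_i(S)\le e^{\ell(|i-j|)}P_j(S)$$
for all $i,j\in X$ and all Borel sets $S$. The choice $\ell(r)=\varepsilon r$ gives *ε-geo-indistinguishability*. The choice $\ell(r)=\varepsilon$ for $r\le D$, and $\infty$ otherwise, gives *(D, ε)-location privacy*.

When $\ell(|i-j|)$ is finite, $dP_i/dP_j$ lies between $e^{-\ell(|i-j|)}$ and $e^{\ell(|i-j|)}$. Hence every integrable scalar or vector function $f$ satisfies
$$|E_if-E_jf|\le \big(e^{\ell(|i-j|)}-1\big)\,E_j|f|.\tag{1}$$

For a loss function $L:[0,\infty)\to[0,\infty)$ and a discrete prior $\pi$, the expected loss is $\Psi(K,L,\pi)=\sum_i\pi(i)\,E_iL(|p-i|)$.

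### 3.2 Equitable Mechanisms

**Definition 1** (Equitable mechanism). A mechanism is *equitable* if the distribution $\nu$ of $|p-i|$ under $P_i$ is the same for all $i\in X$. We call $\nu$ its *error distribution*, and denote by $d$ a random variable with this distribution.

A mechanism is equitable if and only if $\Psi(K,L,\pi)$ is independent of $\pi$ for every $L$. Indeed, an equitable mechanism has $\Psi=E\,L(d)$. For the converse, take priors concentrated at single points and the binary losses $\mathbf 1\{r>\alpha\}$. In particular, every symmetric mechanism is equitable.

### 3.3 Implementation

A *radial* is a function $R\ge0$ with $\int_0^\infty R(r)\,2\pi r\,dr=1$. A *base function* is a positive continuous function $m$ on the plane. We write $\bar m_i(r)$ for the average of $m$ over the circle of center $i$ and radius $r$.

**Lemma 2** (Mechanisms from a base function). *For every base function $m$ and radial $R$, the densities*
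$$F_i(p)=m(p)\,\frac{R(|p-i|)}{\bar m_i(|p-i|)}\tag{2}$$
*define an equitable mechanism whose error has density $2\pi rR(r)$.*

*Proof.* The average of $F_i$ over the circle of center $i$ and radius $r$ is $R(r)$. ∎

This mechanism is sampled as follows.

> **Algorithm 1: Equitable obfuscation of a location $i$**
> 1. Draw $r$ with density $2\pi rR(r)$.
> 2. Draw a unit vector $\theta$ with density proportional to $m(i+r\theta)$.
> 3. Return $p=i+r\theta$.

For constant $m$, this is the algorithm of [1] for circular noise.

## 4 (D, ε)-Location Privacy of Equitable Mechanisms

In this section we assume $D\ge W$, so that privacy means $P_i\le e^\varepsilon P_j$ for all $i,j\in X$. This models a user who wants all the points of a zone to be mutually indistinguishable.

### 4.1 Achievable Error Distributions

For a measure $\mathfrak m$ on the plane, let $\mathfrak m_i$ be its image under $p\mapsto|p-i|$.

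**Theorem 3** (Characterization). *Let $D\ge W$. A probability measure $\nu$ is the error distribution of an equitable (D, ε)-location private mechanism if and only if some measure $\mathfrak m$ satisfies*
$$\mathfrak m_i\le\nu\le e^\varepsilon\,\mathfrak m_i\qquad\forall i\in X.\tag{3}$$

*Proof.* Given the mechanism, let $f_i$ be the density of $P_i$ with respect to a fixed $P_o$, and let $f$ be the essential infimum of the family $(f_i)$. For each $j$, the function $e^{-\varepsilon}f_j$ is a lower bound of this family, so $f\le f_j\le e^\varepsilon f$ almost everywhere. Thus $\mathfrak m=fP_o$ satisfies $\mathfrak m\le P_j\le e^\varepsilon\mathfrak m$, which gives (3).

Conversely, given (3), let $dP_i(p)=\frac{d\nu}{d\mathfrak m_i}(|p-i|)\,d\mathfrak m(p)$. Then $|p-i|$ has distribution $\nu$, and $\mathfrak m\le P_i\le e^\varepsilon\mathfrak m$ for all $i$. ∎

In the same way, the mechanism (2) is private whenever $R$ is proportional to a function $R_0$ such that
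$$\bar m_i(r)\le R_0(r)\le e^\varepsilon\,\bar m_i(r)\qquad\forall i\in X,\ r\ge0.\tag{4}$$

### 4.2 Probability of Large Errors

The *tail rate* of an equitable mechanism is $\sup\{\beta\ge0:E\,e^{\beta d}<\infty\}$. For a probability measure $\mu$ on the unit vectors, define
$$u_{\beta,\mu}(x)=\int e^{\beta\langle x,\theta\rangle}\,d\mu(\theta),\qquad H_X(\beta)=\min_\mu\frac{\max_Xu_{\beta,\mu}}{\min_Xu_{\beta,\mu}}.$$
The minimum exists by weak compactness. It does not depend on the choice of origin, since a translation only reweights $\mu$. For uniform $\mu$ we have $u_{\beta,\mu}(x)=I_0(\beta|x|)$, where $I_0$ is the modified Bessel function.

**Theorem 4** (Optimal tail rate). *Let $X$ be a convex region, $D\ge W$ and $\varepsilon>0$. The supremum of the tail rates of equitable (D, ε)-location private mechanisms is*
$$\beta^*=\sup\{\beta\ge0: H_X(\beta)\le e^\varepsilon\}.$$
*If $\rho$ is the radius of a largest disk contained in $X$, then*
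$$\varepsilon/\rho\le\beta^*\le I_0^{-1}(e^\varepsilon)/\rho,$$
*with equality on the right when $X$ is a disk.*

*Proof.* We first bound $\beta^*$. Put the origin at the center of a largest inscribed disk. Every $u_{\beta,\mu}$ equals $1$ at the origin and has average $I_0(\beta\rho)$ on the boundary of this disk. Hence $H_X(\beta)\ge I_0(\beta\rho)$, and the uniform $\mu$ gives equality if $X$ is that disk.

By maximality of the disk, the origin is a convex combination of points $\rho\theta_k$ at which the disk touches $\partial X$. Let $\mu$ give the corresponding weights to the $\theta_k$. Jensen's inequality gives $u_{\beta,\mu}\ge1$. Since $\langle x,\theta_k\rangle\le\rho$ on $X$, we also have $u_{\beta,\mu}\le e^{\beta\rho}$ there. Thus $H_X(\beta)\le e^{\beta\rho}$, and the bounds on $\beta^*$ follow.

Next, suppose that a private equitable mechanism has $E\,e^{\beta d}<\infty$. With $\mathfrak m$ from Theorem 3, put
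$$u(x)=\int I_0(\beta|x-p|)\,d\mathfrak m(p).$$
By (3), on $X$ this function lies between $e^{-\varepsilon}E\,I_0(\beta d)$ and $E\,I_0(\beta d)<\infty$. Writing $I_0$ as an average of exponentials shows that $u$ is a positive multiple of some $u_{\beta,\mu}$. Therefore $\beta\le\beta^*$.

It remains to attain any rate $\beta\in(0,\beta^*)$. Choose $\beta_1>\beta$ and $\mu$ witnessing $H_X(\beta_1)\le e^\varepsilon$. Move the origin to a minimizer of $u_{\beta_1,\mu}$ on $X$, and reweight $\mu$ accordingly. Then $f=\log u_{\beta_1,\mu}$ is convex, $f(0)=0$, and $0\le f\le\varepsilon$ on $X$. As $X$ is convex,
$$0\le\log u_{b,\mu}(x)=f(bx/\beta_1)\le\varepsilon\beta/\beta_1\qquad\forall x\in X,\ b\in[0,\beta].$$
Smoothing $\mu$ slightly gives a smooth positive density $g$, with respect to the uniform distribution, and an $\varepsilon'<\varepsilon$ such that
$$\max_Xu_{b,g}\le e^{\varepsilon'}\min_Xu_{b,g}\qquad\forall b\in[0,\beta].$$

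Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Take a smooth $\psi$ with $\psi=0$ on $[0,2]$, $0\le\psi'\le\beta$, and $\psi'=\beta$ on $[3,\infty)$. For large $T$, set
$$G(z)=1+\chi(|z|)\big(g(-z/|z|)-1\big),\qquad m(p)=G(p/T)\,e^{-T\psi(|p|/T)}.$$
The function $\log G$ is Lipschitz, and $z\mapsto\psi(|z|)$ has a bounded Hessian. Hence, uniformly in $i\in X$, $r\ge0$ and $\theta$,
$$m(i+r\theta)=e^{O(1/T)}\,G(r\theta/T)\,e^{-T\psi(r/T)-\psi'(r/T)\langle i,\theta\rangle}.$$
We average over $\theta$. For $r\le2T$, $\psi'(r/T)=0$ and $G$ has average $1$. For $r\ge2T$, $G(r\theta/T)=g(-\theta)$. In both cases
$$\bar m_i(r)=e^{O(1/T)}\,e^{-T\psi(r/T)}\,u_{\psi'(r/T),\,g}(i).$$
For $T$ large enough, $R_0=\max_{i\in X}\bar m_i$ therefore satisfies (4). Since $R_0(r)=\Theta(e^{-\beta r})$, the mechanism has tail rate $\beta$. ∎

Thus the tail of the error is governed by the radius of the inscribed disk. For symmetric mechanisms it is governed by the diameter, as we show in Section 7.

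### 4.3 Expected Loss for Large ε

We now consider the regime in which the error is small compared with the region. Let $a_j(r)$ be the fraction of the circle of center $j$ and radius $r$ that lies in $X$, and put
$$a(r)=\max_{j\in X}a_j(r),\qquad C_X=\int_0^Wa(r)\,r^3\,dr.$$

**Theorem 5** (Optimal mean squared error for large ε). *Let $X$ be a convex region and $D\ge W$. As $\varepsilon\to\infty$, the infimum of $E\,d^2$ over equitable (D, ε)-location private mechanisms is $(2\sqrt{C_X}+o(1))\,e^{-\varepsilon/2}$.*

*Proof.* We write $S^\delta$ for the closed $\delta$-neighborhood of a set $S$, and $|S|$ for its area.

*Upper bound.* Fix $\eta>0$. Let $m(p)=\chi_\eta(p)+\eta e^{-|p|}$, where $\chi_\eta$ is continuous with values in $[0,1]$, equals $1$ on $X^\eta$ and vanishes outside $X^{2\eta}$. Since $m(p)e^{|p|}$ lies between two positive constants, $\bar m_i(r)/\bar m_j(r)$ is bounded uniformly in $i,j,r$. Put
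$$C_\eta=\int_0^\infty\max_i\bar m_i(r)\,r^3\,dr,\qquad s^2=2\sqrt{C_\eta}\,e^{-\varepsilon/2}.$$
Let $R_0=e^\varepsilon$ on $[0,s)$ and $R_0=\max_i\bar m_i$ on $[s,\infty)$. For $r<\eta$ we have $1\le\bar m_i(r)\le1+\eta$, so (4) holds for large $\varepsilon$. The normalizing constant is at least $\pi s^2e^\varepsilon$, whence
$$E\,d^2\le \frac{s^2}2+\frac{2e^{-\varepsilon}C_\eta}{s^2}=2\sqrt{C_\eta}\,e^{-\varepsilon/2}.$$
If $\eta\to0$ and $i_\eta\to j$, then $\limsup\chi_\eta(i_\eta+r\theta)\le\mathbf 1_X(j+r\theta)$. Compactness of $X$ and the reverse Fatou lemma give $\limsup_{\eta\to0}C_\eta\le C_X$.

*Lower bound.* Consider a sequence of mechanisms with $\varepsilon\to\infty$. We may assume that $\sigma^2=E\,d^2\to0$, and privacy forces $\sigma>0$. Set
$$\delta=\sqrt\sigma,\qquad h=\sup_{0<t\le\delta}\frac{\nu([0,t])}{\pi t^2}.$$
Markov's inequality gives $\nu([0,\delta])\to1$. For a Borel set $S\subseteq X$ and $t\le\delta$, (3) and Fubini's theorem give
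$$\nu([0,t])\,|S|\le e^\varepsilon\int_S\mathfrak m\{p:|p-i|\le t\}\,di\le e^\varepsilon\pi t^2\,\mathfrak m(S^\delta).$$
Thus $h<\infty$ and $\mathfrak m(S^\delta)\ge e^{-\varepsilon}h|S|$. Take $S=\{x\in X:|x-j|\in I\}$, where $j\in X$ and $I\subset(0,\infty)$ is a compact interval. Since $\nu\ge\mathfrak m_j$,
$$\nu(I^\delta)\ge e^{-\varepsilon}h\int_Ia_j(r)\,2\pi r\,dr.\tag{5}$$

We claim that
$$\liminf\ \frac{e^\varepsilon}{h}\int_{r>\delta}r^2\,d\nu\ \ge\ 2\pi C_X.$$
If the left side is finite, pass to a subsequence that attains it and along which $e^\varepsilon\nu/h$ converges vaguely on $(0,\infty)$ to a measure $\omega$. By (5), $\omega\ge a_j(r)\,2\pi r\,dr$ for every $j$. The same then holds with the supremum of $a_j$ over a countable dense subset of $X$.

As $\partial X$ has finite length, only countably many circles meet it in positive length. For all but countably many $r$, the function $j\mapsto a_j(r)$ is therefore continuous, and this supremum equals $a(r)$. Hence $\int r^2d\omega\ge2\pi C_X$, which proves the claim.

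Near the origin, the definition of $h$ gives
$$\int_{r\le\delta}r^2\,d\nu\ge\int_0^{\delta^2}\big(\nu([0,\delta])-\pi hy\big)_+\,dy=\frac{\nu([0,\delta])^2}{2\pi h}.$$
Adding the two contributions, we obtain
$$\sigma^2\ge(1-o(1))\Big(\frac1{2\pi h}+2\pi he^{-\varepsilon}C_X\Big)\ge(2-o(1))\sqrt{C_X}\,e^{-\varepsilon/2}.\qquad∎$$

**Example 6** (The disk). Let $X$ be the unit disk. Then $a(r)=1$ for $r\le1$. For $r>1$ and $|j|=s$, the arc inside $X$, when non-empty, has half-angle $\arccos\frac{s^2+r^2-1}{2sr}$. This is largest at $s=\min(1,\sqrt{r^2-1})$. Hence
$$C_X=\frac14+\frac1\pi\int_1^{\sqrt2}r^3\arcsin\frac1r\,dr+\frac1\pi\int_{\sqrt2}^2r^3\arccos\frac r2\,dr=\frac12+\frac4{3\pi}.$$
On a disk of radius $\rho$, the leading term of the optimal mean squared error is thus approximately $1.923\,\rho^2e^{-\varepsilon/2}$.

## 5 The Bessel Noise Function

The privacy of a symmetric mechanism limits how much its noise function changes under a translation, which at high privacy is a constraint on the gradient. In (2), only circular averages of the base function matter. For a circular base function, the first-order term of these averages vanishes, and the constraint falls on the Laplacian $\Delta$ instead. In this section, we identify the most concentrated circular density satisfying $|\Delta f|\le f$.

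We use standard properties of the Bessel functions $J_n$ and $K_n$ [12]. Between $0$ and the first zero of $J_0$, the ratio $J_1/J_0$ increases from $0$ to $\infty$, while $K_1/K_0$ decreases from $\infty$. They therefore meet at a single point $z_0\approx1.6146$, with common value $\kappa\approx1.2779$.

**Definition 7** (Bessel noise function). The *Bessel noise function* is the circular density with radial
$$B(r)=\frac1{4\pi z_0J_1(z_0)}\times\begin{cases}J_0(r)&\text{if }r\le z_0,\\ J_0(z_0)\,K_0(r)/K_0(z_0)&\text{if }r\ge z_0.\end{cases}$$
We also write $B(x)$ for $B(|x|)$, and denote by $Z$ the length of a vector drawn from $B$.

By the choice of $z_0$, the function $B$ is continuously differentiable and decreasing, with $|B'|\le\kappa B$. It satisfies $\Delta B=-B$ for $r<z_0$ and $\Delta B=B$ for $r>z_0$.

The identities $(r^nJ_n)'=r^nJ_{n-1}$ and $(r^nK_n)'=-r^nK_{n-1}$ show that each of the two pieces has mass $1/2$. They also give the conditional second moments $z_0^2\mp4+2z_0/\kappa$. Therefore
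$$E\,Z^2=z_0^2+2z_0/\kappa\approx5.134.\tag{6}$$

**Proposition 8** (Extremality of the Bessel function). *Let $\mu$ be a rotation-invariant positive measure on the plane with mass at most $1$. Suppose that*
$$\Big|\int\Delta\varphi\,d\mu\Big|\le\int|\varphi|\,d\mu$$
*for all smooth, compactly supported, rotation-invariant $\varphi$. Then $\mu\{|x|\le t\}\le P(Z\le t)$ for all $t\ge0$.*

*Proof.* Averaging over rotations extends the hypothesis to all smooth compactly supported $\varphi$. By duality in $L^1(\mu)$, we have $\Delta\mu=q\mu$ as distributions, with $|q|\le1$. A distribution whose Laplacian is a measure is locally the sum of a logarithmic potential and a harmonic function. Hence $\mu$ has a density $f$, and we may take $f$ and $q$ to depend only on $r$.

On $(0,\infty)$ we have $(rf')'=rqf$. So $f$ is continuously differentiable there, and $rf'$ has a limit at $0$. This limit is $0$, since otherwise $\Delta\mu$ would have an atom at the origin.

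Let $w=r(f'B-fB')$, so that $(f/B)'=w/(rB^2)$. Since $B'\le0$, we have $\liminf_{r\to0}w\ge0$. Moreover,
$$w'=rfB\,(q+1)\ge0\ \text{ on }(0,z_0),\qquad w'=rfB\,(q-1)\le0\ \text{ on }(z_0,\infty).$$
Thus $w\ge0$ on $(0,z_0]$. If $w(r_1)<0$ for some $r_1>z_0$, then $(f/B)'\le w(r_1)/(rB^2)$ beyond $r_1$. This would make $f$ eventually negative, which is impossible.

Hence $f/B$ is non-decreasing. Its average over $\{|x|\le t\}$ with weight $B$ is then at most its average over the plane, which is the mass of $\mu$. This is the stated inequality. ∎

## 6 Generalizing to Other Distinguishability Functions

We now fix a function $\ell$ and study $\varepsilon\ell$-privacy as $\varepsilon\to0$, on an arbitrary compact domain. We assume that there are constants $c_1,c_2>0$ such that
$$c_1|i-j|\le\ell(|i-j|)\le c_2\qquad\text{for all distinct }i,j\in X.\tag{7}$$
This covers geo-indistinguishability, with $\ell(r)=r$, and the setting of Section 4, with $\ell=1$. It also covers (D, ε)-location privacy on a convex region for any $D$. Indeed, chaining along segments as in [1, Proposition 17] shows that this is $\varepsilon\ell$-privacy with $\ell(r)=\lceil r/D\rceil$.

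For a polynomial $q$ on the plane, consider the seminorm
$$\|q\|=\sup_{i\ne j\in X}\frac{|q(i)-q(j)|}{\ell(|i-j|)}.$$
The domain and the distinguishability function enter our bounds through two numbers, which satisfy $A_0\le A$:
$$A=\min_{c\in\mathbb R^2}\big\|\,|x-c|^2\,\big\|,\qquad A_0=\min\{\|q\|:\deg q=2,\ \Delta q=4\}.$$
Both minima exist, because a seminorm attains its infimum on a finite-dimensional affine space. In particular, $A=0$ exactly when $X$ is contained in a circle.

**Theorem 9** (Equitable mechanisms for small ε). *Assume (7), and let $\varepsilon\to0$.*

1. *There are equitable $\varepsilon\ell$-private mechanisms whose errors $d_\varepsilon$ satisfy $\sqrt\varepsilon\,d_\varepsilon\to\frac12\sqrt A\,Z$ in distribution and in all moments.*
2. *Every family of equitable $\varepsilon\ell$-private mechanisms satisfies $\liminf\varepsilon\,E\,d_\varepsilon^2\ge A$.*
3. *Every such family satisfies $\limsup P(\sqrt\varepsilon\,d_\varepsilon\le t)\le P(\frac12\sqrt{A_0}\,Z\le t)$ for all $t\ge0$.*

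*Proof.* We write $\ell_{ij}=\ell(|i-j|)$.

*Statement 1.* Put the origin at a point $c$ attaining $A$, and fix $A'>A$ and $\eta>0$. Let $B_\eta$ be the convolution of $B$ with a smooth circular density supported in the disk of radius $\eta$. Then $|\Delta B_\eta|\le B_\eta$. Since $\log B$ is Lipschitz, each partial derivative of $B_\eta$ is bounded by a constant multiple of $B_\eta$. In particular, $q=\Delta B_\eta/B_\eta$ is Lipschitz and $|q|\le1$.

Let $\gamma=2\sqrt{\varepsilon/A'}$. Apply Lemma 2 with $m(p)=B_\eta(\gamma p)$ and $R(r)=\gamma^2B_\eta(\gamma r)$. Write $x=\gamma i$ and $y=\gamma p$, and let $O_\alpha$ be the rotation by the angle $\alpha$. As $B_\eta$ is circular, (2) becomes
$$F_i(p)=\frac{\gamma^2B_\eta(y)}{M(y-x,x)},\qquad M(z,x)=\frac1{2\pi}\int_0^{2\pi}\frac{B_\eta(z+O_\alpha x)}{B_\eta(z)}\,d\alpha.$$
In the Taylor expansion of the integrand in $x$, the linear term averages to zero. This gives
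$$M(z,x)=1+\tfrac14q(z)|x|^2+e(z,x).$$
By the integral form of the remainder and the bounds on the derivatives of $B_\eta$, the function $e$ and its first derivatives in $z$ and $x$ are $O(|x|^2)$. This holds uniformly in $z$ for $|x|\le1$. Since $q$ is Lipschitz, it follows that, uniformly in $y$ and for small $|x|$,
$$\nabla_x\big[\log M(y-x,x)\big]=\tfrac12q(y)\,x+O(|x|^2).$$
Integrating along the segment from $\gamma j$ to $\gamma i$ and using (7), we obtain for all $p$
$$\Big|\log\frac{F_i(p)}{F_j(p)}\Big|\le\frac{\gamma^2}4\Big||i|^2-|j|^2\Big|+O(\gamma^3)\,|i-j|\le\varepsilon\ell_{ij}\Big(\frac A{A'}+O(\sqrt\varepsilon)\Big).$$
The mechanism is therefore $\varepsilon\ell$-private for all $\varepsilon$ below a threshold depending on $A'$ and $\eta$.

Its error can be coupled with $Z$ so that $|\gamma d_\varepsilon-Z|\le\eta$. Letting $A'\downarrow A$ and $\eta\downarrow0$ sufficiently slowly as $\varepsilon\to0$ proves the statement.

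*Statement 2.* Fix $o\in X$, and assume that $\sigma^2=E\,d_\varepsilon^2$ is finite. For $i\ne j$, let $f(p)=|p-i|^2-|p-j|^2$. Equity gives $E_i|p-i|^2=E_j|p-j|^2$, so by (1)
$$|E_if|=\big|(E_j-E_i)\,|p-j|^2\big|\le(e^{\varepsilon\ell_{ij}}-1)\,\sigma^2.$$
Since $|f(p)|\le|i-j|\,(2|p-i|+W)$, inequality (1) also gives
$$|E_of-E_if|\le O(\varepsilon)\,|i-j|\,(2\sigma+W).$$
Now $E_of=|i-c|^2-|j-c|^2$, where $c=E_o\,p$ does not depend on $i,j$. Dividing by $\ell_{ij}$ and taking the supremum yields
$$A\le(1+O(\varepsilon))\,\varepsilon\sigma^2+O(\varepsilon)(\sigma+W).$$
The last term tends to $0$ along any sequence on which $\varepsilon\sigma^2$ is bounded. This proves the statement.

*Statement 3.* The claim is trivial if $A_0=0$. Otherwise, put the origin at a point $o\in X$ and let $\gamma=2\sqrt{\varepsilon/A_0}$. Let $\mu_\varepsilon$ be the rotation-invariant distribution of a vector of length $\gamma d_\varepsilon$. Fix a smooth, compactly supported, rotation-invariant $\varphi$, and set
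$$\varphi_x(p)=\varphi(\gamma(p-x)),\qquad U(x)=E_o\varphi_x.$$
Equity gives $E_i\varphi_i=E_j\varphi_j$, and we have $|\varphi_i-\varphi_j|=O(\gamma)|i-j|$. Two applications of (1) yield
$$|U(i)-U(j)|\le|(E_j-E_i)\varphi_j|+|(E_o-E_i)(\varphi_i-\varphi_j)|\le(e^{\varepsilon\ell_{ij}}-1)\int|\varphi|\,d\mu_\varepsilon+O(\varepsilon\gamma)|i-j|.$$

Let $Q$ be the Taylor polynomial of $U$ of order two at the origin. The third derivatives of $U$ are $O(\gamma^3)$, so $\|U-Q\|=O(\gamma^3)$ by (7). Hence
$$\|Q\|\le\varepsilon\int|\varphi|\,d\mu_\varepsilon+O(\varepsilon^{3/2}).$$
On the other hand, $\Delta Q=\gamma^2\int\Delta\varphi\,d\mu_\varepsilon$, and $\|Q\|\ge A_0|\Delta Q|/4$ by the definition of $A_0$. Therefore
$$\Big|\int\Delta\varphi\,d\mu_\varepsilon\Big|\le\int|\varphi|\,d\mu_\varepsilon+O(\sqrt\varepsilon).$$

Every sequence $\varepsilon\to0$ has a subsequence along which $\mu_\varepsilon$ converges vaguely, and the limit $\mu$ satisfies the hypothesis of Proposition 8. Along this subsequence, for every $s\ge0$,
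$$\limsup P(\gamma d_\varepsilon\le s)\le\mu\{|x|\le s\}\le P(Z\le s).$$
Taking $s=2t/\sqrt{A_0}$ completes the proof. ∎

The construction and the lower bounds nearly match for every domain, and they match exactly when $A_0=A$.

**Corollary 10** (Optimal utility for small ε). *Assume (7), and let $X$ not be contained in a circle. Take all infima over equitable $\varepsilon\ell$-private mechanisms. Then $A>0$ and, as $\varepsilon\to0$,*
$$(1-o(1))\,\frac A\varepsilon\ \le\ \inf E\,d^2\ \le\ \Big(\frac{E\,Z^2}4+o(1)\Big)\frac A\varepsilon,\qquad\text{where }\frac{E\,Z^2}4\approx1.2835.$$
*If moreover $X$ is invariant under a rotation of order at least three, then every non-decreasing $L$ of at most polynomial growth satisfies*
$$\inf E\,L(\sqrt\varepsilon\,d)\ \longrightarrow\ E\,L\big(\tfrac12\sqrt A\,Z\big).$$
*A single family of mechanisms attains this limit for all such $L$.*

*Proof.* The first part follows from Statements 1 and 2 and from (6).

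For the second part, average a polynomial attaining $A_0$ over the powers of the rotation, whose center we call $c$. This does not increase the seminorm, and it produces $|x-c|^2$ plus a constant. Hence $A_0=A$, and $c$ attains $A$.

Apply Statement 3 to the level sets of $L$. As $Z$ has a density, Fatou's lemma gives $\liminf E\,L(\sqrt\varepsilon\,d_\varepsilon)\ge E\,L(\frac12\sqrt A\,Z)$ for every family. The family of Statement 1 attains this value, because $L$ has only countably many discontinuities and all moments converge. ∎

**Example 11** (Values of A). For $\ell=1$, the number $\pi A$ is the smallest area of an annulus containing $X$, a disk being counted as an annulus. So when $D\ge W$, this area determines the price of prior-independent utility at high privacy, within a factor 1.284.

Now let $X$ be the disk of radius $\rho$ centered at the origin. With $t=\big||i|-|j|\big|$, we have $\big||i|^2-|j|^2\big|\le t(2\rho-t)$. Equality holds, with $t=|i-j|$, when $i$ is on the boundary and $j$ is on the same radius. Thus $A=2\rho$ for geo-indistinguishability. For (D, ε)-location privacy, $A=D(2\rho-D)$ if $D\le\rho$, and $A=\rho^2$ if $D\ge\rho$.

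## 7 Comparison with Symmetric Mechanisms

### 7.1 The Cost of Symmetry

The next proposition shows that symmetric mechanisms attain none of the optima found above. Let $V_X=\{i-j:i,j\in X\}$, and let $\tilde a(r)$ be the fraction of the circle of radius $r$ about the origin that lies in $V_X$. Put $\tilde C_X=\int_0^W\tilde a(r)\,r^3dr$.

**Proposition 12** (Limits of symmetric mechanisms).

1. *Under (7), every symmetric $\varepsilon\ell$-private mechanism has $E\,d=\Omega(1/\varepsilon)$ as $\varepsilon\to0$.*
2. *If $D\ge W$, every symmetric (D, ε)-location private mechanism has tail rate at most $\varepsilon/W$.*
3. *If moreover $X$ is a convex region, such mechanisms have $E\,d^2\ge(2\sqrt{\tilde C_X}-o(1))\,e^{-\varepsilon/2}$ as $\varepsilon\to\infty$, and $\tilde C_X>C_X$.*

*Proof.* If $E\,d<\infty$, symmetry gives $(E_i-E_j)(p-j)=i-j$. By (1), $E\,d\ge|i-j|/(e^{\varepsilon\ell(|i-j|)}-1)$, which proves the first statement.

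If $D\ge W$, the noise distribution $N$ satisfies $N(S+v)\ge e^{-\varepsilon}N(S)$ for all $v\in V_X$. Take $|v|=W$ and a bounded $S$ with $N(S)>0$. Iterating gives $E\,e^{\beta d}\ge c\,e^{k(\beta W-\varepsilon)}$ for all integers $k\geq 0$, with $c>0$ independent of $k$. This proves the second statement.

For the third, apply the same inequality to the disk of radius $t\le\delta$ about the origin, and integrate over $v\in S\subseteq V_X$. In the notation of the proof of Theorem 5, this gives $N(S^\delta)\ge e^{-\varepsilon}h|S|$. Hence (5) holds with $\tilde a$ in place of $a_j$, and the rest of that proof applies.

Finally, $V_X$ contains both $X-j$ and $j-X$, so $\tilde a\ge a$. These two sets have no common point of length $r>W/2$. Therefore $\tilde a(r)\ge2a(r)>0$ for $W/2<r<W$, and $\tilde C_X>C_X$. ∎

The following table gives the comparison for a disk of radius $\rho$. The mean squared errors are leading terms.

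| Setting | Criterion | Symmetric | Best equitable |
|---|---|---|---|
| Geo-indistinguishability, $\varepsilon\to0$ | $E\,d^2$ | $6/\varepsilon^2$ (Laplacian) | $2.567\,\rho/\varepsilon$ |
| $D\ge2\rho$, $\varepsilon\to0$ | $E\,d^2$ | at least $4\rho^2/\varepsilon^2$ | $1.2835\,\rho^2/\varepsilon$ |
| $D\ge2\rho$, $\varepsilon\to\infty$ | $E\,d^2$ | at least $4\rho^2e^{-\varepsilon/2}$ | $1.923\,\rho^2e^{-\varepsilon/2}$ |
| $D\ge2\rho$, any $\varepsilon$ | tail rate | at most $\varepsilon/(2\rho)$ | $I_0^{-1}(e^\varepsilon)/\rho$ |

In the first two rows the error eventually exceeds the size of the region. A fixed report at the center then has a smaller error, although it is not equitable. These rows therefore measure the price of prior-independent utility, and show that it is far below the price of symmetry. The third row concerns accurate reports, for which dropping symmetry more than halves the mean squared error.

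### 7.2 Comparison with the Planar Laplacian

For geo-indistinguishability, the improvement is not confined to extreme values of the parameters. A slight bias of the direction towards the middle of the domain frees enough privacy budget to shorten the noise.

**Theorem 13** (Improving on the planar Laplacian). *Let $X$ be compact and $\varepsilon>0$. Let $L$ be non-decreasing, non-constant on $(0,\infty)$, and of at most polynomial growth. Then some equitable ε-geo-indistinguishable mechanism on $X$ has a strictly smaller expected loss than the planar Laplacian with parameter $\varepsilon$.*

*Proof.* Choose the unit of length so that $\varepsilon=1$, and enlarge $X$ to a disk of radius $\rho$ about the origin. Take $0<\delta\le1/4$ such that $\eta=\delta\rho\le1/2$. Put $b=1+2\delta/3$ and $\hat r=\max(r,4\eta)$. With $z=p-i$ and $r=|z|$, define
$$V(z)=z/\hat r,\qquad R(r)\propto\exp\!\big(-b\hat r-4\eta^2/\hat r\big),\qquad F_i(p)=R(r)\big(1-\delta\langle i,V(z)\rangle\big).$$
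The last factor, which we call $Q$, lies in $[\frac12,\frac32]$. It has average $1$ on every circle about $i$, so the mechanism is equitable with radial $R$.

For privacy, it suffices to show that $|\nabla_i\log F_i(p)|\le1$ for $r\ne4\eta$, since $\log F_i(p)$ is continuous and piecewise smooth in $i$. We have
$$\nabla_i\log Q=\delta\big(V'(z)\,i-V(z)\big)/Q,$$
where $V'$ is the Jacobian matrix of $V$, which is symmetric.

For $r<4\eta$, the radial is constant, so the gradient has length at most $2(\frac14+\delta)\le1$.

For $r>4\eta$, put $t=4\eta^2/r^2\le\frac14$. The vector $V'(z)\,i$ is orthogonal to $z$ and has length at most $\rho/r$. So the component of the gradient orthogonal to $z$ has length at most $2\eta/r=\sqrt t$. Its component along $z$ is $b-t-\delta/Q$, which lies in $[0,1-t]$. Since $(1-t)^2+t\le1$, the mechanism is private.

It remains to evaluate the loss. The unnormalized radial differs from $e^{-br}$ by at most $1$ for $r<4\eta$, and by at most $4\eta^2e^{-r}/r$ otherwise. Integrated against $r\,dr$ or $L(r)\,r\,dr$, this difference is $O(\delta^2)$. Let $\Lambda(b)$ be the expected loss of the Laplacian with parameter $b$. Our expected loss is then
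$$\Lambda(1+2\delta/3)+O(\delta^2).$$
Finally, $\Lambda'(1)=-\mathrm{Cov}(L(d),d)$, where $d$ is the error of the Laplacian. This is negative, because $L$ is non-decreasing and non-constant on $(0,\infty)$. For small $\delta$, our loss is therefore less than $\Lambda(1)$. ∎

The gain given by this proof is strict, but it is small when the region is much larger than $1/\varepsilon$.

## 8 Conclusion

Symmetric mechanisms make utility independent of the user's prior. We have shown that, in several settings with a bounded domain, the same guarantee is available with less error if the direction of the noise may depend on the location.

Under condition (7), and for compact domains not contained in a circle, the optimal root mean squared error at high privacy has order $1/\sqrt\varepsilon$ instead of $1/\varepsilon$. With a rotational symmetry of order at least three, the optimal limiting error distribution is that of the Bessel noise function. For convex regions of diameter at most $D$, we found the optimal tail rate at every privacy level and the optimal mean squared error for large $\varepsilon$.

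Two questions remain open. When $A_0<A$, we have determined the high-privacy constant only within a factor 1.284, and non-circular base functions may improve on our construction. We also do not know whether equitable mechanisms improve on the stepping function of [1] when $\varepsilon$ is fixed and $D$ is much smaller than the region.
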